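\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cobs}{c_{\mathrm{obs}}}
\newcommand{\Pobs}{\Pi_{\mathrm{obs}}}
\newcommand{\Pol}{\Pi_{\mathrm{ol}}}
\newcommand{\Lobs}{L_{\mathrm{obs}}}
\newcommand{\Lol}{L_{\mathrm{ol}}}
\DeclareMathOperator{\diam}{diam}

\title{Markov decision processes with observation costs: the price of constant actions under diffusive dynamics}
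\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study discounted, time-homogeneous Markov decision processes in which every observation of the state, including the first, has to be paid for. The problem is tractable if the action is held constant between observations, whereas general open-loop controls lead to an exponentially larger system. We bound the price of this restriction when the state satisfies two-sided Gaussian bounds, under every policy, with respect to a doubling probability measure. If the initial state is drawn from this measure, every open-loop policy can be replaced by a constant-action policy whose discounted number of observations and state--action occupation measure are larger by at most a constant factor. The optimal losses relative to free observation are therefore comparable, uniformly in the rewards, the observation cost, the discount factor and the numbers of states and actions. From a fixed initial state, and with an effective horizon at least of the order of the squared diameter, the same holds with logarithmically many additional observations; this term is optimal up to a double logarithm. The results apply to uniformly elliptic diffusions on a torus with bounded controlled drift and uncontrolled Lipschitz volatility, and to weakly controlled random walks, uniformly in the mesh size.
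\end{abstract}

\section{Introduction}

In this article, we ask how much is lost in a Markov decision process (MDP) with observation costs when the action has to stay fixed from one observation to the next. For diffusive dynamics, we compare this model with the unrestricted one.

When observations are costly, the controller decides after each of them how long to wait and how to act in the meantime. The literature divides according to what is allowed during the wait:
\begin{itemize}
\item the action is held constant \cite{winkelmann, huang, RT};
\item the action follows an arbitrary open-loop sequence \cite{hansen, nam, krale, kapoor}.
\end{itemize}
The first choice gives the observation cost model (OCM) of Reisinger and Tam \cite{RT}. With state space $\X$, action set $A$ and waiting times of at most $N$, its value function solves a quasi-variational inequality (QVI) in $N|\X||A|$ unknowns, which they compute by a penalty scheme. They impose constant actions because the second choice suffers from the curse of dimensionality, and they propose finitely parametrised action sequences as a compromise. For the second choice, Kapoor and Nair \cite{kapoor} show that truncation after $N$ unobserved steps has an error of at most $\gamma^N\cobs/(1-\gamma)$, where $\gamma$ is the discount factor and $\cobs$ is the observation cost. Their truncated system has of the order of $|\X||A|^N$ states. Both works leave open how far the tractable model is from the general one.

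The effect of holding actions has been studied on a fixed time grid, for diffusions \cite{krylov, JPR}, for Lipschitz MDPs \cite{metelli} and for jump processes \cite{zhong}. These works bound the gap to full feedback. Our benchmark is instead a controller who faces the same observation cost, chooses observation times adaptively, and is free to vary the action in between. We are not aware of an earlier comparison of this kind for general rewards.

We measure a policy by its \emph{loss}: the value of the MDP with free observations, less the expected reward of the policy net of observation costs. Let $\Lobs$ be the least loss with constant actions and $\Lol$ the least loss with open-loop actions, and let $T=1/(1-\gamma)$ be the effective horizon. The first observation is charged, and one can always observe at every step, so
\begin{equation}\label{eq:trivial}
\Lol\le \Lobs\le T\,\Lol .
\end{equation}
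The factor $T$ is attained by a chain which alternates between two states, if a wrong guess of the state costs $1$ and $\cobs\le 1/2$. For a discretised continuous-time model, $T$ diverges as the mesh is refined. We remove this factor under the following condition, which concerns only the dynamics.

\begin{ass}\label{ass}
The state space $\X$ is finite or compact, with metric $\rho$ and Borel probability measure $\mu$. Each transition kernel $P_a$ has a Borel density $p_a(x,y)$ with respect to $\mu$. Writing $V(x,R)=\mu\{y:\rho(x,y)\le R\}$, there are $K\ge2$ and $w\in[1,\infty]$ such that:
\begin{enumerate}
\item $0<V(x,2R)\le K\,V(x,R)$ for all $x\in\X$ and $R\ge1$;
\item for every initial state $x$, every policy and every $t\ge1$, the density $q(y)=\E[p_{a_{t-1}}(X_{t-1},y)]$ of the state $X_t$ vanishes if $\rho(x,y)>wt$, and otherwise satisfies
\begin{equation}\label{eq:gauss}
\frac{1}{K\,V(x,\sqrt t)}\,e^{-K\rho(x,y)^2/t}\le q(y)\le\frac{K}{V(x,\sqrt t)}\,e^{-\rho(x,y)^2/(Kt)}.
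\end{equation}
\end{enumerate}
\end{ass}

The speed $w$ is $1$ for nearest-neighbour walks and $\infty$ for sampled diffusions. For a single lazy reversible walk on a graph, such bounds are characterised by volume doubling and the Poincar\'e inequality \cite{delmotte}. We require them for all policies, including those which observe at every step.

Our contributions are the following.
\begin{itemize}
\item Under Assumption \ref{ass}, with $X_0\sim\mu$, we convert any open-loop policy into a constant-action policy, increasing the discounted number of observations and the state--action occupation measure by a factor that depends only on $K$. The conversion does not use the rewards or the cost. It gives $\Lobs\le C(K)\Lol$, so the QVI of \cite{RT} solves the general problem up to a constant factor in the loss.
\item From a fixed initial state, provided also that $\diam(\X)^2\le KT$, we prove $\Lobs\le C(K)(\Lol+\cobs\log T)$. The additional term cannot be of smaller order than $\cobs\log T/\log\log T$.
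\item We verify the assumption, uniformly in the mesh, for weakly controlled random walks and for drift-controlled elliptic diffusions on a torus. We also show that no uniform factor exists for walks with strong drift, or for reversible chains of unbounded dimension.
\end{itemize}

The construction starts from the classical idea of mimicking a policy by drawing its action conditionally on the current state \cite{derman, gyongy}. That alone would need an observation at every step. A Harnack inequality, derived from \eqref{eq:gauss} in the spirit of \cite{fabes}, shows that an action which the open-loop policy has scheduled for somewhat later can safely be applied now and then held. The permitted holding time shrinks near both ends of each waiting period, so that copying the periods one by one would cost a logarithmic factor. We avoid this by pooling all the periods which pass through the current state and using a median holding time. Its reciprocal is controlled by the potential-theoretic principle that the energy of a measure is at most its mass times the supremum of its potential. The observations are then scheduled by a dyadic stopping rule of Calder\'on--Zygmund type.

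Section \ref{sec:model} formulates the two models and states the results, which are proved in Section \ref{sec:proof}. Section \ref{sec:applications} contains the applications and Section \ref{sec:limits} the counterexamples.

\subsection{Notation}

Time is discrete, and $[s,t)$ denotes an interval of integers. Densities are taken with respect to $\mu$, and inequalities between measures hold on every Borel set. The constant $C$ may change from line to line. In Sections \ref{sec:model} and \ref{sec:proof} it depends only on $K$, unless stated otherwise.

\section{Problem formulation}\label{sec:model}

Let $A$ be finite, let $r:\X\times A\to\R$ be bounded and Borel, and let $\gamma\in(0,1)$ and $\cobs>0$. At time $t$ the controller chooses $i_t\in\{0,1\}$, sees $X_t$ if $i_t=1$, and then chooses $a_t\in A$. The next state has law $P_{a_t}(X_t,\cdot)$. Rewards are not observed.

\begin{defn}
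A \emph{policy} makes each decision as a Borel function of the observations made so far and of an independent random seed, with $i_0=1$. We write $\Pol$ for the set of all policies, and $\Pobs$ for the set of those with $a_t=a_{t-1}$ whenever $i_t=0$. The \emph{discounted number of observations} and the \emph{occupation measure} of a policy $\pi$ are
\[
n(\pi)=\E^\pi\sum_{t\ge0}\gamma^t i_t,\qquad
\omega_\pi(dy,a)=\sum_{t\ge0}\gamma^t\,\PP^\pi(X_t\in dy,\ a_t=a).
\]
\end{defn}

Let $v^*$ be the value function of the fully observed MDP. The loss of $\pi$ and the two optimal losses are
\[
\ell(\pi)=\E\, v^*(X_0)-\E^\pi\sum_{t\ge0}\gamma^t\big(r(X_t,a_t)-\cobs\, i_t\big),\qquad
\Lol=\inf_{\Pol}\ell,\qquad \Lobs=\inf_{\Pobs}\ell .
\]
By the Bellman equation, $G(x,a)=v^*(x)-r(x,a)-\gamma P_av^*(x)$ is non-negative. Telescoping $\gamma^tv^*(X_t)$ gives the usual performance difference identity (see \cite{kakade}),
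\begin{equation}\label{eq:loss}
\ell(\pi)=\int G\,d\omega_\pi+\cobs\,n(\pi).
\end{equation}

\subsection{Main results}

\begin{thm}\label{thm:main}
Let Assumption \ref{ass} hold. There is a constant $C$, depending only on $K$, with the following properties.
\begin{enumerate}
\item[(i)] If $X_0\sim\mu$, then for every $\pi\in\Pol$ there is $\pi'\in\Pobs$ with
\[
\omega_{\pi'}\le C\,\omega_\pi,\qquad n(\pi')\le C\,n(\pi).
\]
\item[(ii)] If $X_0=x_0$ is fixed and $\diam(\X)^2\le KT$, then for every $\pi\in\Pol$ there is $\pi'\in\Pobs$ with
\[
\omega_{\pi'}\le C\,\omega_\pi,\qquad n(\pi')\le C\,\big(n(\pi)+\log T\big).
\]
\end{enumerate}
In both cases, consecutive observations of $\pi'$ are at most $T$ steps apart.
\end{thm}

\begin{cor}\label{cor:loss}
For every bounded Borel reward and every $\cobs>0$, the hypotheses of Theorem \ref{thm:main}(i) and (ii) respectively imply
\[
\Lol\le\Lobs\le C\,\Lol\qquad\text{and}\qquad \Lol\le\Lobs\le C\,(\Lol+\cobs\log T).
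\]
These bounds remain true if $\Pobs$ is restricted to policies which never wait longer than $T$.
\end{cor}

\begin{proof}
Insert the bounds of the theorem into \eqref{eq:loss}, use $G\ge0$, and take the infimum over $\pi$.
\end{proof}

\begin{rem}
For finite $\X$, the restricted problem in Corollary \ref{cor:loss} is the truncated OCM of \cite[Section 2.3]{RT}, whose QVI has at most $T|\X||A|$ unknowns. Any optimal policy for it has the stated guarantee, so one never needs to know an open-loop policy or to carry out the conversion. In case (i), it also follows that no parametrised family of action sequences, however rich, can reduce the loss by more than the factor $C$.
\end{rem}

\subsection{Consequences of the Gaussian bounds}

Fix $M=\lceil4K^2\rceil$. By a \emph{$t$-step density} we mean the density of a product $P_{\alpha_0}\cdots P_{\alpha_{t-1}}$, obtained by composing the $p_a$.

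\begin{lemma}\label{lem:gauss}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(a)] For $\beta>0$, $R\ge1$ and $z\in\X$,
\[
\int\Big(\frac1{V(z,R)}+\frac1{V(y,R)}\Big)e^{-\beta\rho(y,z)^2/R^2}\mu(dy)\le C(K,\beta).
\]
\item[(b)] If $X_0\sim\mu$, the density of $X_t$ lies in $[1/C,C]$ for every policy and every $t\ge0$. The same holds from a fixed initial state if $t\ge\max\{1,\diam(\X),\diam(\X)^2/(2K)\}$.
\item[(c)] Let $p$ be a $u$-step density and $p'$ a $t$-step density, where $u\ge1$ and $Mu\le t\le2Mu$. If $\rho(y,z)\le wu$, then for every $x$,
\[
p(x,y)\le C\,e^{\rho(y,z)^2/(2Ku)}\,p'(x,z).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Doubling gives $V(x,kR)\le Kk^{\log_2K}V(x,R)$ for $k\ge1$. In particular,
\[
V(z,R)\le V\big(y,R+\rho(y,z)\big)\le K\big(1+\rho(y,z)/R\big)^{\log_2K}V(y,R).
\]
Now sum over the annuli $(k-1)R\le\rho(y,z)<kR$.

(b) Integrate \eqref{eq:gauss} in $x$. The upper bound follows from (a). For the lower bound, keep only those $x$ with $\rho(x,y)\le\sqrt t$, for which $V(x,\sqrt t)\le KV(y,\sqrt t)$. In the second statement, \eqref{eq:gauss} applies to all $y$, its exponents are bounded, and $1/C\le V(x,\sqrt t)\le1$ by doubling.

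(c) We may assume $\rho(x,y)\le wu$, and then $\rho(x,z)\le wt$. Moreover,
\[
\frac{K\rho(x,z)^2}{t}\le\frac{\rho(x,z)^2}{4Ku}\le\frac{\rho(x,y)^2+\rho(y,z)^2}{2Ku},\qquad V(x,\sqrt t)\le C\,V(x,\sqrt u).
\]
Compare the upper bound for $p(x,y)$ with the lower bound for $p'(x,z)$.
\end{proof}

\section{Replacing open-loop actions by constant actions}\label{sec:proof}

We construct $\pi'$ one time window at a time. On a window $I$, it imitates the behaviour of $\pi$ on a window $I'$ of the same length. For part (i) of the theorem it is enough to take $I=I'$, $\chi\equiv1$ and $V_0=1$ below.

\begin{prop}\label{prop:window}
Let Assumption \ref{ass} hold, and fix an initial law and $\pi\in\Pol$. Let $H=2^J$ with $J\ge0$ an integer, $I=[t_0,t_0+H)$ and $I'=[t_1,t_1+H)$. Suppose that $V_0,K_1>0$ and a Borel function $\chi:\X\to[0,1]$ satisfy:
\begin{enumerate}
\item[(W1)] under every policy, $X_t$ has density at most $K_1\chi^2/V_0$ for $t\in I$;
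\item[(W2)] under $\pi$, $X_t$ has density between $\chi/(K_1V_0)$ and $K_1/V_0$ for $t\in I'$;
\item[(W3)] $\chi(z)^2\le K_1\chi(y)$ whenever $\chi(y)>0$ and $\rho(y,z)^2\le H$.
\end{enumerate}
Then there is a rule on $I$ which observes at $t_0$, holds its action between observations, and satisfies, whatever policy is followed before $t_0$,
\begin{align}
\E\sum_{t\in I}i_t&\le C\Big(1+\E^\pi\sum_{t\in I'}i_t\Big),\label{eq:count}\\
\PP(X_t\in\cdot\,,\ a_t=a)&\le\frac CH\sum_{t'\in I'}\PP^\pi(X_{t'}\in\cdot\,,\ a_{t'}=a),\qquad t\in I,\ a\in A.\label{eq:law}
\end{align}
The constant $C$ depends only on $K$ and $K_1$.
\end{prop}

The proof takes up the next three subsections, in which constants may depend on $K_1$.

\subsection{Construction of the rule}

Run $\pi$, and cut $I'$ into consecutive pieces, starting a new piece at $t_1$ and at each later observation time. With each piece associate a \emph{plan} $\xi=(x,h,\alpha_0,\ldots,\alpha_{h-1})$, which records the state at its start, its length and the actions used in it. No information arrives within a piece after its start, so the plan is determined by the seed and the path up to that time. Conditionally on these, the state at \emph{age} $s<h$ in the piece has law
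\[
Q^\xi_s=\delta_xP_{\alpha_0}\cdots P_{\alpha_{s-1}}.
\]
For $s\ge1$ we denote its density by $q^\xi_s$.

Let $\nu$ be $1/H$ times the expected counting measure of the plans. Its total mass $|\nu|$ satisfies
\begin{equation}\label{eq:mass}
H|\nu|\le1+\E^\pi\sum_{t\in I'}i_t,
\end{equation}
and the average in \eqref{eq:law} is
\begin{equation}\label{eq:average}
\bar\omega_a:=\frac1H\sum_{t\in I'}\PP^\pi(X_t\in\cdot\,,\ a_t=a)=\int\nu(d\xi)\sum_{s<h}\one_{\{\alpha_s=a\}}Q^\xi_s .
\end{equation}
By (W2), the $x$-marginal of $\nu$ has a density, which we call $m_0$. We can therefore disintegrate
\[
\nu(d\xi)\,\one_{\{s<h\}}\,Q^\xi_s(dy)=\mu(dy)\,\eta_y(d\xi,s),
\]
choosing $\eta_y(d\xi,s)=\one_{\{s<h\}}q^\xi_s(y)\,\nu(d\xi)$ for $s\ge1$. Thus $\eta_y$ weighs the plans and ages with which $\pi$ passes through $y$, and gives mass $m_0(y)$ to age zero. Its total mass $m(y)$ is the density of $\sum_a\bar\omega_a$, so that
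\begin{equation}\label{eq:m}
\frac{\chi}{K_1V_0}\le m\le\frac{K_1}{V_0}\qquad\mu\text{-a.e.}
\end{equation}

For each pair $(\xi,s)$ define
\begin{equation}\label{eq:u}
u=\Big\lfloor\frac{\min\{s,h-s\}}{2M}\Big\rfloor,\qquad s^+=s+Mu<h.
\end{equation}
This pair will allow us to hold the action $\alpha_{s^+}$ for up to $u+1$ steps. We need two properties. Firstly, if $u\ge1$ and $\rho(y,z)\le wu$, then
\begin{equation}\label{eq:harnack}
q^\xi_s(y)\le C\,e^{\rho(y,z)^2/(2Ku)}\,q^\xi_{s^+}(z).
\end{equation}
To see this, condition on the state at age $s-u$ and apply Lemma \ref{lem:gauss}(c) with $t=(M+1)u$. Secondly, for fixed $\xi$ the map $s\mapsto s^+$ is at most $(2M+1)$-to-one. Indeed, $s_1^+=s_2^+$ implies $|s_1-s_2|\le|s_1-s_2|/2+M$.

Let $D_0=\varnothing$, and for $1\le j\le J$ let
\[
D_j=\big\{y:\ \eta_y(u+1\ge2^j)\le m(y)/2\big\}.
\]

\begin{defn}\label{def:rule}
The rule on $I$ observes at $t_0$. Having observed the state $y$ at time $\tau$, it proceeds as follows.
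\begin{enumerate}
\item Find the largest $j\in\{0,\ldots,J\}$ such that $2^j$ divides $\tau-t_0$ and $y\notin D_j$.
\item Draw $(\xi,s)$ from $\eta_y$, restricted to $\{u+1\ge2^j\}$ and normalised.
\item Hold the action $\alpha_{s^+}$ for $2^j$ steps, and observe again if the window has not ended.
\end{enumerate}
\end{defn}

If $m(y)=0$, then $j=0$ and we use an arbitrary action. By (W1) and \eqref{eq:m}, this almost surely does not occur.

\subsection{The number of observations}

Every plan contains ages with very short holding times. The following lemma shows that such ages can seldom make up half of $\eta_y$.

\begin{lemma}\label{lem:energy}
We have $\displaystyle\sum_{j=1}^J2^{-j}\int_{D_j}\frac{\chi^2}{V_0}\,d\mu\le C|\nu|$.
\end{lemma}

\begin{proof}
Call an age $s\ge1$ \emph{early} if $Ms<h$, and \emph{late} otherwise. Define
\[
F(y)=m_0(y)+\int\nu(d\xi)\max_{h/M\le s<h}q^\xi_s(y),
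\]
where an empty maximum is zero, and
\[
e_s(y)=\int\nu(d\xi)\,\one_{\{Ms<h\}}\,q^\xi_s(y),\qquad \mathcal E(y)=\sum_{s\ge1}e_s(y)^2 .
\]
At all late ages, \eqref{eq:gauss} and doubling give $q^\xi_s(y)\le C\,V(x,\sqrt h)^{-1}e^{-\rho(x,y)^2/(Kh)}$. By Lemma \ref{lem:gauss}(a),
\begin{equation}\label{eq:F}
\int F\,d\mu\le C|\nu|.
\end{equation}

Next, let the age $s$ be early for two plans $\xi$ and $\xi'$, which start at $x$ and $x'$. Apply Lemma \ref{lem:gauss}(c) with $u=s$, $t=Ms$ and $z=x'$, followed by \eqref{eq:gauss} and part (a):
\[
\int q^\xi_s\,q^{\xi'}_s\,d\mu\le C\,q^\xi_{Ms}(x')\int e^{\rho(x',y)^2/(2Ks)}q^{\xi'}_s(y)\,\mu(dy)\le C\,q^\xi_{Ms}(x').
\]
Expanding the squares in $\mathcal E$, we obtain
\begin{equation}\label{eq:E}
\int\mathcal E\,d\mu\le C\int\nu(d\xi')\int\nu(d\xi)\sum_{s\ge1:\,Ms<h}q^\xi_{Ms}(x')\le C\int m(x')\,\nu(d\xi')\le\frac{C|\nu|}{V_0}.
\end{equation}
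The last step uses \eqref{eq:m} and the absolute continuity of the $x$-marginal of $\nu$.

Now suppose that $u+1<2^j$. By \eqref{eq:u}, $\min\{s,h-s\}<2M2^j$. If $s$ is early, then $s<h-s$, so $s<2M2^j$. If $s$ is late, then $h-s\le M\min\{s,h-s\}<2M^22^j$, so each plan has at most $2M^22^j$ such late ages. Hence, for almost every $y\in D_j$, the Cauchy--Schwarz inequality gives
\[
\frac{\chi(y)}{2K_1V_0}\le\eta_y(u+1<2^j)\le C2^jF(y)+\sum_{1\le s<2M2^j}e_s(y)\le C2^jF(y)+C\big(2^j\mathcal E(y)\big)^{1/2}.
\]
One of the last two terms is at least half of the left-hand side. As $\chi\le1$, in either case
\[
2^{-j}\chi(y)^2/V_0\le C\big(F(y)+V_0\,\mathcal E(y)\big).
\]
The sum of the left-hand side over those $j$ with $y\in D_j$ is at most twice its largest term. Integrating in $y$ and using \eqref{eq:F} and \eqref{eq:E} completes the proof.
\end{proof}

\begin{proof}[Proof of \eqref{eq:count}]
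Call $t_0+[k2^j,(k+1)2^j)\subset I$ a \emph{block of level $j$}. The holding periods of the rule are blocks, and they partition $I$. Each observation time other than $t_0$ is the midpoint of a unique block of some level $j\ge1$. That block is not contained in a holding period, and so it is a union of holding periods. The rule therefore observed at its start and chose a level below $j$, which means that the state at that time was in $D_j$. There are $H2^{-j}$ blocks of level $j$, and they start at deterministic times. By (W1) and Lemma \ref{lem:energy},
\[
\E\sum_{t\in I}i_t\le1+\sum_{j=1}^JH2^{-j}\int_{D_j}\frac{K_1\chi^2}{V_0}\,d\mu\le1+CH|\nu|.
\]
We conclude by \eqref{eq:mass}.
\end{proof}

\subsection{The joint law of state and action}

Fix $t\in I$ and $a\in A$. Let $\tau\le t$ be the start of the holding period which contains $t$, and let $j$ be its level. In Definition \ref{def:rule} the length of a period is chosen before its action. It is therefore known at time $\tau$, before the action is drawn, that the current period contains $t$. We may thus define an auxiliary policy which follows the rule up to that moment and applies $a$ from then on. Write $\E^a$ for its expectation. Condition (W1) applies to this policy as well.

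\begin{lemma}\label{lem:max}
For every Borel $g\ge0$ and $1\le u\le H$,
\[
\E^a\Big[g(X_t)\,\frac{V_0}{\chi(X_\tau)}\,e^{\rho(X_\tau,X_t)^2/(2Ku)}\,\one_{\{t-\tau\le u\}}\Big]\le C\int g\,d\mu .
\]
\end{lemma}

\begin{proof}
By (W1), $\chi(X_\tau)$ and $\chi(X_t)$ are almost surely positive. On the event $\rho(X_\tau,X_t)^2\le u$, the exponential is bounded and $1/\chi(X_\tau)\le K_1/\chi(X_t)^2$ by (W3). This event contributes at most $C\int g\,d\mu$, by (W1) at time $t$.

We split the remaining event according to the lag $k=t-\tau\in\{1,\ldots,u\}$. Let $p^k_a$ be the density of $P_a^k$. The event $\{\tau=t-k\}$ is determined at time $t-k$. Conditioning at that time, and then using (W1) and $\chi\le1$, we see that lag $k$ contributes at most
\[
K_1\iint g(z)\,p^k_a(y,z)\,e^{\rho(y,z)^2/(2Ku)}\,\one_{\{\rho(y,z)^2>u\}}\,\mu(dy)\,\mu(dz).
\]
Bound the indicator by $\rho(y,z)^2/u$. Since $k\le u$, \eqref{eq:gauss} shows that the factor multiplying $g(z)$ is at most
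\[
C\,\frac ku\,\frac{e^{-\rho(y,z)^2/(4Kk)}}{V(y,\sqrt k)}.
\]
By Lemma \ref{lem:gauss}(a), the contribution is at most $C(k/u)\int g\,d\mu$.

The possible lags are the residues of $t-t_0$ modulo powers of two. Each positive one is at least twice as large as any smaller one. Those not exceeding $u$ therefore sum to at most $2u$, which proves the claim.
\end{proof}

\begin{proof}[Proof of \eqref{eq:law}]
Let $\kappa_j(y)$ be the probability that step 2 of the rule produces the action $a$, at state $y$ and level $j$. For Borel $f\ge0$, conditioning at time $\tau$ gives
\[
\E\big[f(X_t)\one_{\{a_t=a\}}\big]=\E\big[\kappa_j(X_\tau)\,P_a^{t-\tau}f(X_\tau)\big]=\E^a\big[\kappa_j(X_\tau)f(X_t)\big].
\]
Since $X_\tau\notin D_j$, \eqref{eq:m} gives, almost surely,
\[
\kappa_j(X_\tau)\le\frac{2K_1V_0}{\chi(X_\tau)}\ \eta_{X_\tau}\big(\alpha_{s^+}=a,\ u+1\ge2^j\big).
\]

Pairs with $u=0$ enter only when $j=0$, in which case $\tau=t$, and they have $s^+=s$. By (W1), their total contribution is at most
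\[
C\int f(y)\,\eta_y(\alpha_s=a)\,\mu(dy)=C\int f\,d\bar\omega_a .
\]
Pairs with $u\ge1$ have $s\ge1$, and enter only when $t-\tau\le2^j-1\le u$. Their total contribution is at most
\[
C\int\nu(d\xi)\sum_{s<h:\,u\ge1}\one_{\{\alpha_{s^+}=a\}}\,\E^a\Big[f(X_t)\frac{V_0}{\chi(X_\tau)}\,q^\xi_s(X_\tau)\one_{\{t-\tau\le u\}}\Big].
\]
When $t-\tau\le u$ we have $\rho(X_\tau,X_t)\le wu$, so \eqref{eq:harnack} applies. Lemma \ref{lem:max} with $g=f\,q^\xi_{s^+}$ then bounds the inner expectation by $C\int f\,dQ^\xi_{s^+}$. As $s\mapsto s^+$ is at most $(2M+1)$-to-one, \eqref{eq:average} bounds the whole expression by $C\int f\,d\bar\omega_a$. This proves \eqref{eq:law}, and with it Proposition \ref{prop:window}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

If $T\le4K$, let $\pi'$ observe at every step and copy the actions of $\pi$, ignoring the extra information. Then $\omega_{\pi'}=\omega_\pi$ and $n(\pi')=T\le4K\,n(\pi)$.

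Assume now that $T>4K$, and let $H_*$ be the largest power of two not exceeding $T$. Then
\begin{equation}\label{eq:discount}
\gamma^{H_*}\ge\tfrac14,\qquad\sum_{k\ge0}\gamma^{kH_*}\le\frac1{1-e^{-1/2}}\le3 .
\end{equation}

(i) By Lemma \ref{lem:gauss}(b), Proposition \ref{prop:window} applies to each window $I=I'=[kH_*,(k+1)H_*)$, with $\chi\equiv1$, $V_0=1$ and $K_1$ depending only on $K$. Let $\pi'$ use the resulting rules in succession. Multiply \eqref{eq:count} and \eqref{eq:law} by $\gamma^{kH_*}$, sum the latter over $t\in I$, and sum over $k$. By \eqref{eq:discount}, we obtain $\omega_{\pi'}\le C\omega_\pi$ and $n(\pi')\le C(1+n(\pi))$. It remains to note that $n(\pi)\ge1$.

(ii) We have $\diam(\X)^2\le KT<2KH_*$ and $\diam(\X)\le\sqrt{KT}<H_*$. By Lemma \ref{lem:gauss}(b), the windows with $k\ge1$ can be treated as in (i). At time $0$, let $\pi'$ choose its action as $\pi$ does.

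Divide the remaining interval $[1,H_*)$ into the windows $I=[H,2H)$, where $H<H_*$ is a power of two. For each of them take
\[
I'=[MH,(M+1)H),\qquad V_0=V(x_0,\sqrt H),\qquad\chi(y)=e^{-\rho(x_0,y)^2/(4KH)}\one_{\{\rho(x_0,y)\le2wH\}}.
\]
Condition (W1) is the upper bound in \eqref{eq:gauss}. Condition (W2) follows from \eqref{eq:gauss}, doubling and $M\ge4K^2$. Condition (W3) follows from $\rho(x_0,y)^2\le2\rho(x_0,z)^2+2H$. Again $K_1$ depends only on $K$.

The windows $I'$ are disjoint and lie in $[0,(M+1)H_*)$, where $\gamma^t\ge4^{-M-1}$. Summing \eqref{eq:law}, we see that the times in $[1,H_*)$ add at most $C\omega_\pi$ to $\omega_{\pi'}$. There are $\log_2H_*$ windows, so by \eqref{eq:count} these times add at most $C(\log T+n(\pi))$ to $n(\pi')$.

In both cases no holding period is longer than $H_*\le T$. \qed

\section{Applications}\label{sec:applications}

We verify Assumption \ref{ass} for two families of models. In this section, constants depend only on the dimension $d$ and on a bound $\Lambda$ for the coefficients. We use repeatedly that, given the history up to some time, the continuation of a policy is again a policy.

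\subsection{Random walk with drift}

Let $P$ be the lazy simple random walk on $\X=(\Z/N\Z)^d$, which stays put with probability $1/2$ and moves to each neighbour with probability $1/(4d)$. The controller may add a state-dependent drift of order $1/N$. This is a periodic, diffusively scaled counterpart of the walk in \cite[Section 4.1]{RT}.

\begin{prop}\label{prop:walk}
Suppose that $N\ge\max\{3,2\Lambda\}$ and $|P_a(x,y)-P(x,y)|\le(\Lambda/N)P(x,y)$ for all $a,x,y$. Then Assumption \ref{ass} holds with the graph distance, the uniform measure, $w=1$ and $K=K(d,\Lambda)$.
\end{prop}

\begin{proof}
Lift the walk to $\Z^d$, starting at $0$. Let $q_t$ be its mass function under a given policy, and $p_t$ the mass function under $P$. Put $\Gamma_0=\one_{\{0\}}$ and $\Gamma_t(y)=t^{-d/2}e^{-|y|^2/(C_0t)}$. For a suitable $C_0$, the classical estimates \cite[Theorem 5.1]{hebisch} state that, for unit lattice vectors $e$,
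\[
p_t\le C\,\Gamma_t,\qquad|p_t(y+e)-p_t(y)|\le C(t+1)^{-1/2}\,\Gamma_{t+1}(y),
\]
and that $p_t(y)\ge t^{-d/2}/C$ if $t\ge1$ and $|y|_1\le\sqrt t$. Completing the square gives $\Gamma_s*\Gamma_t\le C\,\Gamma_{s+t}$.

By telescoping,
\[
q_t(y)-p_t(y)=\sum_{s<t}\E\Big[\big((P_{a_s}-P)\,p_{t-s-1}(y-\cdot)\big)(X_s)\Big].
\]
The operator $P_a-P$ annihilates constants. With $U_s=\max\{q_s(y)/\Gamma_s(y):q_s(y)>0\}$, we therefore have
\[
|q_t-p_t|\le\frac CN\sum_{s<t}\frac{U_s}{\sqrt{t-s}}\ \Gamma_t .
\]
For a small constant $\delta>0$ and $1\le t\le\delta N^2$, induction gives $U_t\le C$, and hence $|q_t-p_t|\le C\sqrt\delta\,t^{-d/2}$. Reducing $\delta$, we get $q_t(y)\ge t^{-d/2}/C$ for $|y|_1\le\sqrt t$.

We extend these estimates to two-sided Gaussian bounds for $|y|_1\le t\le dN^2$. Every permitted step has probability at least $1/(8d)$, which settles the case $\delta N^2<2$. Otherwise, the upper bound follows by composing a bounded number of time intervals. The lower bound follows by the usual chaining argument. Split the time into $k$ nearly equal parts, with $k$ a large constant multiple of $1+|y|^2/t$, and require the walk to pass through balls of radius a small multiple of $\sqrt{t/k}$ along a geodesic to $y$. This gives $q_t(y)\ge C^{-k}t^{-d/2}$. If $k$ is comparable to $t$ or larger, prescribing a single path gives the same bound.

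Summing over periods proves \eqref{eq:gauss} on the torus for $t\le dN^2$. For larger $t$, conditioning on the history at time $t-dN^2$ shows that the density lies in $[1/C,C]$, as required.
\end{proof}

Thus $\Lobs\le C\Lol$ from a uniform initial state, for all $N$, $A$, $r$, $\cobs$ and $\gamma$. After enlarging $K$, the bound from a fixed state applies whenever $1-\gamma\le\Lambda/N^2$.

\subsection{Controlled diffusions}

Consider the following equation on the unit torus $\R^d/\Z^d$:
\[
dY_s=b(Y_s,a)\,ds+\sigma(Y_s)\,dW_s .
\]
Here $b$ is Borel with $|b|\le\Lambda$, and $\sigma$ is $\Lambda$-Lipschitz with $\Lambda^{-1}I\le\sigma\sigma^\top\le\Lambda I$. Decisions are taken at the multiples of a time step $\Delta\in(0,1]$, and $X_t=Y_{t\Delta}$.

\begin{prop}
Assumption \ref{ass} holds with Lebesgue measure, $\rho=\Delta^{-1/2}\,\mathrm{dist}$, $w=\infty$ and $K=K(d,\Lambda)$.
\end{prop}

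\begin{proof}
Fix a policy and an initial point, and lift $Y$ to $\R^d$. Its drift is adapted and bounded by $\Lambda$. By Gy\"ongy's theorem \cite[Theorem 4.6]{gyongy}, $Y$ has the same one-dimensional marginals as a diffusion with the same covariance $\sigma\sigma^\top$ and a Borel drift $\bar b(s,y)$ bounded by $\Lambda$. By Aronson's estimates (\cite{aronson}, and \cite{menozzi} for the formulation for stochastic equations), such a diffusion has a continuous transition density, which for $0<s\le1$ lies between
\[
C^{-1}s^{-d/2}e^{-C|y-x|^2/s}\qquad\text{and}\qquad C\,s^{-d/2}e^{-|y-x|^2/(Cs)}.
\]
Summing over periods gives \eqref{eq:gauss} for $t\Delta\le1$. The bounds hold at every $y$, since $q$ is continuous. For $t\Delta>1$, conditioning on the history $\lfloor1/\Delta\rfloor$ steps earlier shows that the density lies in $[1/C,C]$.
\end{proof}

Hence the comparison from a uniform initial state holds uniformly as $\Delta\to0$, although the number of actions available to an open-loop controller in a given waiting time diverges. No regularity of the drift, the reward or the optimal feedback is needed. For $\gamma=e^{-\beta\Delta}$ with $0<\beta\le\Lambda$, the bound from a fixed state applies too, after enlarging $K$.

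\section{Limits of the comparison}\label{sec:limits}

In this final section we show that the constant has to depend on the strength of the drift and on the dimension, and that a fixed initial state does require additional observations. In each example $\cobs=1$, the dynamics are uncontrolled, and $r=-G$ with $G\ge0$ and $\min_aG(x,a)=0$. Thus $v^*=0$, and $G$ is the function in \eqref{eq:loss}.

\begin{prop}
Each of the following chains admits rewards for which, as the size of the chain tends to infinity, $\Lol$ stays bounded and the stated lower bound holds with an absolute constant $C$.
\begin{enumerate}
\item[(a)] The walk on $\Z/N\Z$ with steps $+1$ and $-1$ of probabilities $3/4$ and $1/4$, with a uniform initial state and $T=N^{3/2}$. Here $\Lobs\ge T^{1/3}/C$.
\item[(b)] The reversible walk on $\{0,1\}^d$ which resamples one random coordinate, with a uniform initial state and $T=d$. Here $\Lobs\ge T^{1/3}/C$.
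\item[(c)] The lazy simple random walk on $(\Z/N\Z)^3$, started at $0$, with $T=N^2$. Here $\Lobs\ge\log T/(C\log\log T)$.
\end{enumerate}
\end{prop}

\begin{proof}
We use throughout that $\gamma^t\ge1/4$ for $t\le T$.

(a) Let $A=\X$ and $G(x,a)=\one_{\{\mathrm{dist}(x,a)>N/4\}}$. Observe only at time $0$, and take $a_t=X_0+\lfloor t/2\rfloor$. By Hoeffding's inequality, $\E\,G(X_t,a_t)\le2e^{-N^{1/4}/C}$ for $t\le N^{7/4}$. Later times contribute at most $Te^{-N^{1/4}}$. Hence $\Lol\le C$.

In a window of $4N$ steps, the walk visits every site with probability at least $1/2$. On this event, a policy in $\Pobs$ either observes in the window or incurs $G=1$ in it. Summing over disjoint windows before time $T$ gives $\Lobs\ge T/(CN)$.

(b) The actions are pairs $(z,k)$, with $z\in\{0,1\}^d$ and an integer $0\le k\le d/4$. Let $G(x,(z,k))=0$ if the Hamming distance from $x$ to $z$ is within $d^{2/3}$ of $k$, and let $G=1$ otherwise. Observe every $\lfloor d/4\rfloor$ steps. In between, take $z$ to be the last observed state and $k$ the integer part of the expected current distance from it. By the bounded differences inequality, $\E\,G(X_t,a_t)\le2e^{-d^{1/3}/C}$. Hence $\Lol\le C$.

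While $G(X_t,(z,k))=0$, the distance to $z$ is at most $d/3$ for large $d$, so its drift is at least $1/6$. By optional stopping, the walk leaves this set after an expected time of at most $6(2d^{2/3}+1)$. Apply this to the action in force at the start of a window of $\lceil40d^{2/3}\rceil$ steps. With probability at least $1/2$, a policy in $\Pobs$ observes or incurs $G=1$ in the window. Hence $\Lobs\ge d^{1/3}/C$.

(c) Let $|x|$ be the graph distance from $0$, and put
\[
B=\lceil\log N\rceil,\qquad J=\Big\lfloor\frac{\log N}{2\log B}\Big\rfloor,\qquad R_i=B^i .
\]
Define the shells $S_0=\{|x|<R_1\}$, $S_i=\{R_i\le|x|<R_{i+1}\}$ for $0<i<J$, and $S_J=\{|x|\ge R_J\}$. Let $A=\{0,\ldots,J\}$. Set $G(x,i)=0$ on the shells $S_k$ with $|k-i|\le1$, and $G(x,i)=(1+|x|)^{-2}$ elsewhere.

Observe only at time $0$. Use action $0$ at first, and change to action $i\ge1$ at time $R_i^2$. We have $\PP(X_t=x)\le C(t^{-3/2}+N^{-3})$ and $\sum_{|x|<R}(1+|x|)^{-2}\le CR$. While action $i$ is in use, the shells $S_k$ with $k\le i-2$ therefore contribute at most
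\[
CR_{i-1}\sum_{t\ge R_i^2}\gamma^t\big(t^{-3/2}+N^{-3}\big)\le C/B .
\]
The shells with $k\ge i+2$ contribute at most $R_{i+1}^2/R_{i+2}^2=B^{-2}$. Hence $\Lol\le1+C(J+1)/B\le C$.

Now take any policy in $\Pobs$, and put $Z_i=\sum_{t\le N}(1+|X_t|)^{-2}\one_{\{X_t\in S_i\}}$. On a path with $k$ observations up to time $N$, at most $k$ actions are used. Apart from at most $3k$ shells, each shell $S_i$ is then charged its full amount $Z_i$. It follows that
\[
\Lobs\ge\frac14\sum_{0<i<J}\E\min\{1/3,Z_i\}.
\]
For $0<i<J$ we have $B\le R_i$ and $2R_i^2\le N$. By the invariance principle, with probability at least $1/C$ the walk stays in $\{R_i\le|x|<4R_i\}\subset S_i$ throughout $[R_i^2,2R_i^2)$. On this event $Z_i\ge1/16$. Hence $\Lobs\ge J/C$.
\end{proof}

By Proposition \ref{prop:walk}, example (c) satisfies the hypotheses of Theorem \ref{thm:main}(ii) with a fixed $K$. The logarithmic term in that theorem is therefore optimal up to a factor of $\log\log T$.

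We have made no attempt to optimise the constant $C$. Our proof of the comparison of losses uses that $G$ does not depend on time, and that feedback cannot move the law of the state outside the bounds \eqref{eq:gauss}. It therefore leaves open the finite horizon problem, and gives no mesh-independent factor for controlled volatility.

\begin{thebibliography}{99}

\bibitem{aronson} D.~G. Aronson. Non-negative solutions of linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa}, 22:607--694, 1968.

\bibitem{delmotte} T.~Delmotte. Parabolic Harnack inequality and estimates of Markov chains on graphs. \emph{Rev. Mat. Iberoamericana}, 15:181--232, 1999.

\bibitem{derman} C.~Derman and R.~E. Strauch. A note on memoryless rules for controlling sequential control processes. \emph{Ann. Math. Statist.}, 37:276--278, 1966.

\bibitem{fabes} E.~B. Fabes and D.~W. Stroock. A new proof of Moser's parabolic Harnack inequality using the old ideas of Nash. \emph{Arch. Rational Mech. Anal.}, 96:327--338, 1986.

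\bibitem{gyongy} I.~Gy\"ongy. Mimicking the one-dimensional marginal distributions of processes having an It\^o differential. \emph{Probab. Theory Related Fields}, 71:501--516, 1986.

\bibitem{hansen} E.~A. Hansen. Cost-effective sensing during plan execution. In \emph{Proceedings of AAAI}, 1994.

\bibitem{hebisch} W.~Hebisch and L.~Saloff-Coste. Gaussian estimates for Markov chains and random walks on groups. \emph{Ann. Probab.}, 21:673--709, 1993.

\bibitem{huang} Y.~Huang and Q.~Zhu. Self-triggered Markov decision processes. In \emph{IEEE Conference on Decision and Control}, 2021.

\bibitem{JPR} E.~R. Jakobsen, A.~Picarelli, and C.~Reisinger. Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems. \emph{Electron. Commun. Probab.}, 24, 2019.

\bibitem{kakade} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. In \emph{Proceedings of ICML}, 2002.

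\bibitem{kapoor} V.~Kapoor and J.~Nair. MDPs with a state sensing cost. arXiv:2505.03280, 2025.

\bibitem{krale} M.~Krale, T.~D. Sim\~ao, and N.~Jansen. Act-then-measure: reinforcement learning for partially observable environments with active measuring. In \emph{Proceedings of ICAPS}, 2023.

\bibitem{krylov} N.~V. Krylov. Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies. \emph{Electron. J. Probab.}, 4(2), 1999.

\bibitem{menozzi} S.~Menozzi, A.~Pesce, and X.~Zhang. Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift. \emph{J. Differential Equations}, 272:330--369, 2021.

\bibitem{metelli} A.~M. Metelli, F.~Mazzolini, L.~Bisi, L.~Sabbioni, and M.~Restelli. Control frequency adaptation via action persistence in batch reinforcement learning. In \emph{Proceedings of ICML}, 2020.

\bibitem{nam} H.~A. Nam, S.~Fleming, and E.~Brunskill. Reinforcement learning with state observation costs in action-contingent noiselessly observable Markov decision processes. In \emph{Advances in Neural Information Processing Systems}, 2021.

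\bibitem{RT} C.~Reisinger and J.~Tam. Markov decision processes with observation costs: framework and computation with a penalty scheme. arXiv:2201.07908, version of December 2023.

\bibitem{winkelmann} S.~Winkelmann, C.~Sch\"utte, and M.~von Kleist. Markov control processes with rare state observation: theory and application to treatment scheduling in HIV-1. \emph{Commun. Math. Sci.}, 12:859--877, 2014.

\bibitem{zhong} T.~Zhong and Y.~Ouyang. The optimal cost of holding actions fixed in jump control. arXiv:2605.24878, 2026.

\end{thebibliography}

\end{document}
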